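# On Interfering Gaussian Multiple Access Channels with Weak, Nearly Opposite Cross Gains: Random Matrix Codebooks Beat Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two real Gaussian 2-user multiple access channels interfere symmetrically through cross gains $h_1,h_2$. If these gains are weak and nearly opposite, we show that codebooks of random matrices beat every sign-symmetric scheme, including Gaussian superposition codes and dithered lattice codes. This holds however small the interference-to-noise ratio $\mathsf{INR}>0$ is. An upper bound determines the size and the extent of the effect, provided that $\mathsf{INR}$ is small, the user powers are comparable, and the power $P$ per cell is bounded away from zero. The gain has exact order $\mathsf{INR}^3$ when $\sqrt P\,|h_1+h_2|/\mathsf{INR}$ is below one constant. Above a second constant there is no gain, and time division achieves the sum capacity. Finally, Gaussian inputs with interference treated as noise are almost surely suboptimal in large equal-power cells whose weak cross gains are drawn uniformly from a symmetric interval.

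**Index Terms:** Gaussian MAC, sum capacity, noisy interference, non-Gaussian codes, free probability.

## I. Introduction

In the Gaussian multiple access channel (MAC), independent transmitters share one receiver. Its capacity region is classical [2], and the sum capacity is reached as soon as the *sum* of the inputs is white Gaussian at full power. By Cramér's theorem, a sum of independent variables is Gaussian only if each summand is. This suggests that optimal users must each look Gaussian.

For the two-user interference channel (IC), Gaussian codebooks with interference treated as noise (TIN) achieve the sum capacity whenever the cross gains are small enough [3]–[5]. This noisy interference regime was recently enlarged in [6]. Outside it, non-Gaussian perturbations of scalar inputs can improve on Gaussian TIN [12], and even on Gaussian Han–Kobayashi coding [13].

The interfering MAC (IMAC) combines the two models and describes a two-cell uplink. Chaaban, Sezgin, Bandemer and Paulraj [1] gave a genie-aided bound that comes close to the TIN rate for weak cross links, which raises the question of a noisy interference regime for the IMAC. Optimality of plain TIN for all sufficiently weak links was asserted in [7]. However, time division inside a cell improves on plain TIN when the cross gains differ in magnitude [8], [9], and Theorem 1 below rules out the assertion for all weak gains $h_1\ne h_2$. Constant-gap and degrees-of-freedom results appear in [9]–[11]. They include gains from alignment when the interference is far above the noise. To our knowledge, it has remained open whether Gaussian codebooks, suitably scheduled, are always optimal once the interference is weak enough.

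We show that they are not. Our codewords are built from Hermitian matrices with a skewed spectrum and random eigenvectors. The skews cancel in each received signal, which therefore has maximal entropy per symbol. They do not cancel in the interference, which therefore does less harm than Gaussian noise (Theorem 1). In particular, take $h_1=h_2\neq0$ anywhere in the classical noisy interference regime. Reversing the sign of $h_2$ then strictly increases the sum capacity (Corollary 1).

Next, a new upper bound is derived (Theorem 2). For small $\mathsf{INR}$ and balanced powers, it locates the boundary of Gaussian optimality up to a constant factor. It gives the exact sum capacity on one side of the boundary and the exact order of the non-Gaussian gain on the other (Theorem 3). With TIN, inputs made of independent blocks of a fixed length obtain only a vanishing share of this gain as $\mathsf{INR}\to0$ (Theorem 4). For two users per cell the gain is confined to a thin wedge of parameters. In large cells with uniformly distributed weak cross gains, a gain over Gaussian TIN is present almost surely (Theorem 5).

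The construction rests on the failure of Cramér's theorem in free probability, discovered by Bercovici and Voiculescu [14]. Trading the non-Gaussianness of the output against that of the interference is the viewpoint of [12]. The upper bound uses Talagrand's inequality in the manner of [18]. Its study of independent conditional covariances is in the spirit of [20].

## II. System Model

We use the real symmetric IMAC of [1],

$$
\begin{aligned}
Y_1&=X_1+X_2+h_1X_3+h_2X_4+Z_1,\\
Y_2&=h_1X_1+h_2X_2+X_3+X_4+Z_2 .
\end{aligned}
$$

The noises are standard white Gaussian. Users 1 and 2 form cell 1 and send independent messages to receiver 1. Users 3 and 4 form cell 2 and do the same for receiver 2. Over $n$ channel uses, $\mathbb E|X_j|^2\le nP_j$, where $P_3=P_1>0$ and $P_4=P_2>0$. Rates are in nats. Put

$$
P=P_1+P_2,\qquad \mathsf{INR}=h_1^2P_1+h_2^2P_2,\qquad
\underline C_\Sigma=\log\Big(1+\frac{P}{1+\mathsf{INR}}\Big).
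$$

Thus $\underline C_\Sigma$ is the sum rate of plain TIN.

The sum capacity under vanishing average error probability is

$$
C_\Sigma=\sup_n\sup_X \frac{F(X)}n,\qquad F(X)=I(X_1,X_2;Y_1)+I(X_3,X_4;Y_2). \tag{1}
$$

Here $X$ ranges over independent, centered inputs in $\mathbb R^n$ that meet the power constraints. The converse is Fano's inequality. Achievability follows from MAC coding over blocks of length $n$, with the other cell treated as noise of known distribution. We write $C_{\rm G}$ for the supremum in (1) over Gaussian inputs with arbitrary covariance matrices.

Differential entropy is $\mathsf h$, and $W_2$ is the quadratic Wasserstein distance. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letters $Z,Z'$ denote standard Gaussian vectors independent of everything else. Unindexed $c,C$ are positive constants that may change from line to line and never depend on $n$. We write $x\asymp y$ if $cy\le x\le Cy$.

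## III. Main Results

The results are based on the following quantity and two lemmas about it.

**Definition 1.** For a centered random vector $U$, let $U^G$ be centered Gaussian with the same covariance. The *non-Gaussianness* of $U$ is $\mathsf D(U)=D(U\|U^G)=\mathsf h(U^G)-\mathsf h(U)$.

By data processing, $\mathsf D$ does not increase under linear maps or the addition of independent Gaussian vectors. We also use

$$
W_2^2(U,U^G)\le2\|\operatorname{Cov}U\|\,\mathsf D(U), \tag{2}
$$

$$
D(A+Z\,\|\,B+Z)\le\tfrac12W_2^2(A,B). \tag{3}
$$

The first is Talagrand's inequality [17]. The second follows from the convexity of relative entropy.

**Lemma 1.** Let finitely many $P_j>0$ and $\kappa_j\in\mathbb R$ satisfy $27\kappa_j^2\le P_j^3$. For all large $n=N^2$ there are independent centered $X_j\in\mathbb R^n$, with $|X_j|^2=nP_j$, that have the following property. Given real numbers $w_j$, put

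$$
U=\sum_j w_jX_j+Z,\qquad v=1+\sum_j w_j^2P_j,\qquad \kappa=\sum_j w_j^3\kappa_j .
$$

Then

$$
\limsup_{N\to\infty}\frac{\mathsf h(U)}n\le\frac12\log(2\pi ev)-\frac{\kappa^2}{6v^3}. \tag{4}
$$

If $\kappa=0$, then $\mathsf h(U)/n\to\frac12\log(2\pi ev)$.

*Proof.* The sequence $(0,1,\beta,0,0,\dots)$ is the free cumulant sequence of a compactly supported law if $27\beta^2\le1$. This is [15, Thm. 2.2 and Cor. 2.5], where the threshold is also credited to Lehner. By scaling, there is a compactly supported law $\pi_j$ with free cumulants $(0,P_j,\kappa_j,0,\dots)$.

Identify $\mathbb R^n$ with the Hermitian $N\times N$ matrices under the inner product $\operatorname{tr}AB$. Then $Z/\sqrt N$ is a normalized GUE matrix. Choose uniformly bounded real diagonal matrices $D_j$ with $\operatorname{tr}D_j=0$ and $\operatorname{tr}D_j^2=NP_j$, whose spectral distributions tend to $\pi_j$. Centered and rescaled quantiles of $\pi_j$ will do. With independent Haar unitaries $\Omega_j$, set

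$$
X_j=\sqrt N\,\Omega_jD_j\Omega_j^* .
$$

The matrices $X_j/\sqrt N$ and $Z/\sqrt N$ are asymptotically free [16]. Hence the spectral distribution of any linear combination converges, in probability and in expected moments, to the law obtained by adding the free cumulants of its terms.

Suppose first that $\kappa=0$. The matrices $V=\sum w_jX_j$ and $V'=\sqrt{v-1}\,Z'$ are unitarily invariant. After division by $\sqrt N$, both have the same limiting semicircle law. Couple them by using the same Haar eigenvectors and matching the eigenvalues in order. Then $\mathbb E|V-V'|^2/n$ is the expected squared $W_2$ distance between the two spectral distributions. This tends to zero, since the expected fourth moments are bounded. By (3),

$$
\tfrac n2\log(2\pi ev)-\mathsf h(U)=D\big(U\,\|\,\mathcal N(0,vI)\big)=o(n).
$$

For (4), let $U_s=U+\sqrt{s-v}\,Z'$ for $s\ge v$, and let $\xi_s$ be its score. Put $\delta(s)=\frac n2\log(2\pi es)-\mathsf h(U_s)\ge0$. De Bruijn's identity gives

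$$
-\delta'(s)=\tfrac12\,\mathbb E|\xi_s+U_s/s|^2 .
$$

Let $A=U_s/\sqrt N$ and $\varphi=\sqrt N(A^2-sI)$. The divergence of $\varphi$ is linear in $U_s$, so it has mean zero. Integration by parts gives $\mathbb E\langle\xi_s,\varphi\rangle=0$. The limiting second, third and fourth moments of $A$ are $s$, $\kappa$ and $2s^2$. Therefore

$$
\tfrac1n\mathbb E\langle\xi_s+U_s/s,\varphi\rangle\to\kappa/s,\qquad \tfrac1n\mathbb E|\varphi|^2\to s^2 .
$$

The Cauchy–Schwarz inequality and Fatou's lemma now give

$$
\liminf_{N\to\infty}\frac{\delta(v)}n\ge\frac12\int_v^\infty\frac{\kappa^2}{s^4}\,ds=\frac{\kappa^2}{6v^3}. \qquad\blacksquare
$$

The second lemma limits what any inputs can gain by such a cancellation.

**Lemma 2.** Let $X_1,X_2\in\mathbb R^n$ be independent and centered, with covariances $K_1,K_2\preceq\Lambda I$. Put

$$
d=\mathsf D(X_1+X_2+Z),\qquad g=\mathsf D(X_1+Z)+\mathsf D(X_2+Z).
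$$

Then

$$
g\le d+\tfrac12\operatorname{tr}K_1K_2 . \tag{5}
$$

If $0<t\le1/48$ and $a_1^2,a_2^2\le t$, then

$$
\mathsf D(a_1X_1+a_2X_2+Z)\le Ct\,d+Ct^2(a_1-a_2)^2g, \tag{6}
$$

where $C$ depends only on $\Lambda$.

*Proof.* Write $X=(X_1,X_2)$. Independence gives $I(X;X_1+X_2+Z)\le\sum_jI(X_j;X_j+Z)$. Hence

$$
\begin{aligned}
2(g-d)&\le\log\det(I+K_1)-\log\det\big(I+K_1^{1/2}(I+K_2)^{-1}K_1^{1/2}\big)\\
&\le\operatorname{tr}K_1\big(I-(I+K_2)^{-1}\big)\le\operatorname{tr}K_1K_2 ,
\end{aligned}
$$

which is (5).

For (6), we may assume that $X$ takes finitely many values. Indeed, each $X_j$ can be approximated by its conditional expectations on finite partitions, and entropy after Gaussian smoothing is $W_2$-continuous [18].

Let $2\times2$ matrices act blockwise on $\mathbb R^{2n}$, and let $\mathbf 1$ be the $2\times 2$ all-ones matrix. For $Q\succeq0$ define

$$
O_Q=Q^{1/2}X+Z,\qquad f(Q)=\mathsf D(O_Q).
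$$

Two observations $O_Q,O_{Q'}$ with independent noises are together equivalent to $O_{Q+Q'}$. So $f$ is nondecreasing, $d=f(\mathbf 1)$ and $g=f(I)$. The left side of (6) is $f(aa^T)$, where $a=(a_1,a_2)^T$.

Let $\Sigma_Q=\operatorname{Cov}(X|O_Q)$. Let $\Gamma_Q\preceq\Lambda I$ be the error covariance of the best linear estimator of $X$ from $O_Q$. Put

$$
\Xi_Q=\Sigma_Q-\Gamma_Q,\qquad \Delta_Q=-\mathbb E\,\Xi_Q\succeq0 .
$$

Along a segment $Q+uJ$ of positive semidefinite matrices, the first two derivatives of $I(X;O_{Q+uJ})$ are $\frac12\mathbb E\operatorname{tr}J\Sigma$ and $-\frac12\mathbb E\operatorname{tr}J\Sigma J\Sigma$ [19]. These identities extend to singular matrices by continuity. Subtracting them from their Gaussian versions shows that $\phi(u)=f(Q+uJ)$ satisfies

$$
2\phi'=\operatorname{tr}J\Delta,\qquad 2\phi''=-2\operatorname{tr}J\Gamma J\Delta+\mathbb E\operatorname{tr}J\Xi J\Xi . \tag{7}
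$$

*Step 1: Approximate convexity.* Let $0\preceq J\preceq2I$. The last term in (7) is then nonnegative, and $J\Gamma J\preceq2\Lambda J$. So $\phi'\ge0$ and $\phi''\ge-4\Lambda\phi'$. It follows that $\phi'(\lambda u)\le e^{4\Lambda}\phi'(u)$ for $\lambda,u\in[0,1]$. Integrating over $u$ gives

$$
f(Q+\lambda J)\le f(Q)+C\lambda f(Q+J). \tag{8}
$$

Fix $0<r\le1/2$ and put $\mathcal E=d+rg$. Applying (8) with $(Q,J)=(0,\mathbf 1)$ and with $(Q,J)=(\mathbf 1/4,I/2)$ yields

$$
f(r\mathbf 1)\le Crd,\qquad f(\mathbf 1/4+rI)\le C\mathcal E. \tag{9}
$$

*Step 2: The conditional covariance at $Q=rI$.* We show that, for $Q=rI$, there is a symmetric random matrix $B$ with

$$
B\preceq\Xi_Q,\qquad\|B\|\le C,\qquad\mathbb E\|B\|_2^2\le C\mathcal E,\qquad-\operatorname{tr}\mathbb EB\le C\mathcal E. \tag{10}
$$

Here $\Sigma_{rI}=\operatorname{diag}(A_1,A_2)$ with independent $A_1,A_2$. Also $\Gamma_{rI}=\operatorname{diag}(\Gamma_1,\Gamma_2)$ with $\mathbb EA_j\preceq\Gamma_j$. Put

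$$
L=I+\tfrac14(\Gamma_1+\Gamma_2),\qquad R_j=\tfrac14L^{-1/2}(A_j-\Gamma_j)L^{-1/2}\succ-I .
$$

For $j=1,2$,

$$
\begin{aligned}
2f(\mathbf 1/4+rI)-2f(rI)&=\log\det L-2I\big(X;\tfrac12(X_1+X_2)+Z'\,\big|\,O_{rI}\big)\\
&\ge\log\det L-\mathbb E\log\det\big(I+\tfrac14(A_1+A_2)\big)\\
&\ge-\mathbb E\log\det(I+R_j).
\end{aligned}
$$

The first inequality is the maximum entropy bound. The second is Jensen's inequality, applied to the other one of $A_1,A_2$. With (9), this gives

$$
\mathbb E\operatorname{tr}\big[R_j-\log(I+R_j)\big]+\operatorname{tr}(-\mathbb ER_j)\le C\mathcal E .
$$

Both terms are nonnegative. Moreover, $x-\log(1+x)\ge\frac14\big[\min(x,1)^2+(x-1)^+\big]$ for $x>-1$. Hence the block diagonal matrix $B$ with blocks $4L^{1/2}\min(R_j,1)L^{1/2}$ satisfies (10). The minimum is applied to the eigenvalues.

*Step 3: Extension of (10) to $0\preceq Q\preceq rI$.* Let $Q'=rI-Q$, and realize $O_{rI}$ as the pair $(O_Q,O_{Q'})$. With $\hat X=\mathbb E[X|O_Q]$, consider the estimator

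$$
\hat X+\Gamma_{rI}Q'^{1/2}\big(O_{Q'}-Q'^{1/2}\hat X\big).
$$

Its conditional error covariance given $O_Q$ is $\Phi\Sigma_Q\Phi^T+\Gamma_{rI}Q'\Gamma_{rI}$, where

$$
\Phi=I-\Gamma_{rI}Q'=(I+\Gamma_QQ')^{-1}.
$$

This covariance dominates $\mathbb E[\Sigma_{rI}|O_Q]$. It equals $\Gamma_{rI}$ if $\Sigma_Q$ is replaced by $\Gamma_Q$. Therefore

$$
\mathbb E[\Xi_{rI}|O_Q]\preceq\Phi\,\Xi_Q\Phi^T .
$$

We have $\|\Phi^{-1}\|\le1+\Lambda$ and $\mathbb EB\preceq0$. So the matrix $\Phi^{-1}\mathbb E[B|O_Q]\Phi^{-T}$ satisfies (10) at $Q$.

*Step 4: From the sum to the summands.* Take $J=\frac r2(\mathbf 1-I)$ and $\phi(u)=f(\frac r2I+uJ)$ for $0\le u\le1$. This segment lies between $0$ and $rI$. At each of its points write $\Xi=B+H$, with $B$ as in (10) and $H\succeq0$. Then

$$
\operatorname{tr}\Delta+\mathbb E\operatorname{tr}H=-\operatorname{tr}\mathbb EB\le C\mathcal E .
$$

Although $J$ is indefinite, $\operatorname{tr}JHJH=\|H^{1/2}JH^{1/2}\|_2^2\ge0$. Also

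$$
|\operatorname{tr}JBJH|\le Cr^2\operatorname{tr}H,\qquad|\operatorname{tr}JBJB|\le r^2\|B\|_2^2 .
$$

Thus (7) gives $\phi''\ge-Cr^2\mathcal E$. At $u=0$ the matrix $\Delta$ is block diagonal, while $J$ has zero diagonal blocks, so $\phi'(0)=0$. It follows that $f(\frac r2I)\le f(\frac r2\mathbf 1)+Cr^2\mathcal E$. With (9),

$$
f(sI)\le Csd+Cs^3g\qquad(0<s\le1/4). \tag{11}
$$

Finally, $aa^T\preceq2t\mathbf 1+2(a_1-a_2)^2I$. Use (8) with $Q=2t\mathbf 1$, $J=8tI$ and $\lambda=(a_1-a_2)^2/(4t)\le1$. This gives

$$
f(aa^T)\le f(2t\mathbf 1)+C\lambda f(12tI).
$$

Now (9) and (11) prove (6). ∎

### A. Achievable sum rate with matrix codebooks

**Theorem 1.** For all $P_1,P_2>0$ and $|h_1|,|h_2|<1$,

$$
C_\Sigma\ge\underline C_\Sigma+\frac{\theta^2(h_1^3-h_2^3)^2}{3(1+\mathsf{INR})^3},\qquad
\theta^2=\frac1{27}\min\Big\{\frac{P_1^3}{(1+h_2^3)^2},\frac{P_2^3}{(1+h_1^3)^2}\Big\}.
$$

*Proof.* Use the inputs of Lemma 1 with

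$$
\kappa_1=\kappa_3=\theta(1+h_2^3),\qquad\kappa_2=\kappa_4=-\theta(1+h_1^3).
$$

For each received signal, $\kappa=(1+h_1^3)\kappa_1+(1+h_2^3)\kappa_2=0$. Its entropy per symbol therefore tends to $\frac12\log 2\pi e(1+P+\mathsf{INR})$. For the interference plus noise, $v=1+\mathsf{INR}$ and $\kappa=\theta(h_1^3-h_2^3)$. Each mutual information in (1) is the difference of these two entropies, so (4) gives the claim. ∎

The following class of schemes cannot exploit the signs of the cross gains.

**Definition 2.** A *scheme* is a sequence of random codes, known to all nodes and meeting the power constraints, whose expected error probability under optimal decoding tends to zero. It is *sign-symmetric* if negating any one of the four codebooks leaves their joint law unchanged. Codebooks are regarded as unordered lists.

Examples are Gaussian Han–Kobayashi ensembles of any dimension with time sharing, and random codes over symmetric constellations. Lattice codes with symmetric shaping regions and independent symmetric dithers also qualify.

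Changing the signs of the cross gains acts on receiver 1 like negating codebooks of cell 2. It acts on receiver 2 like negating codebooks of cell 1. For a sign-symmetric scheme, neither expected error probability changes. Hence its sum rate satisfies

$$
R_\Sigma\le C_\Sigma(|h_1|,|h_2|). \tag{12}
$$

**Corollary 1.** If $h\ne0$ and $|h|(1+h^2P)\le1/2$, then

$$
C_\Sigma(h,-h)>C_\Sigma(h,h)=\underline C_\Sigma .
$$

No sign-symmetric scheme exceeds $\underline C_\Sigma$ on either channel.

*Proof.* When $h_1=h_2$, the sums $X_1+X_2$ and $X_3+X_4$ are inputs of power at most $P$ to a symmetric two-user IC, with the same value of $F$. Under the stated condition, that IC has sum capacity $\underline C_\Sigma$ [5]. Theorem 1 and (12) give the rest. ∎

By [6, Thm. 1], the constant $1/2$ can be replaced by $1/\sqrt2$. The gain in Theorem 1 is numerically small. For $P_1=P_2$ and $h_1=-h_2\to0$ with $\mathsf{INR}\to\infty$, it tends to $1/162$ nat.

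### B. Sum rate with Gaussian inputs

Fix $\rho\in(0,1/2]$ and assume $P\ge\rho$. From now on, constants depend only on $\rho$ unless stated otherwise. For use in Section III-F, this subsection allows $m$ users per cell. The $j$th user of either cell has cross gain $h_j$ and power $P_j>0$, and $P=\sum_{j\le m}P_j$.

Divide all inputs by $\sqrt P$, keeping their names. Put

$$
p_j=P_j/P,\qquad a_j=h_j\sqrt P,\qquad \psi(s,\mu)=\tfrac12\log\Big(1+\frac{Ps}{1+\mu}\Big),
$$

and let $t\ge\max_ja_j^2$.

**Definition 3.** A *schedule* divides time into finitely many slots. In each slot, one user $j$ of cell 1 and one user $k$ of cell 2 send Gaussian codewords, at normalized power levels $s_1,s_2\ge0$. The sum rate of the slot is

$$
\psi(s_1,a_k^2s_2)+\psi(s_2,a_j^2s_1).
$$

The *time division rate* $C_{\rm TD}$ is the supremum of the time-averaged sum rate over all schedules that meet the average power constraints.

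Clearly $C_{\rm TD}\le C_{\rm G}$, and $C_{\rm TD}$ does not depend on the signs of the gains.

For general inputs, let $K$ be the tuple of the covariances $K_j$ of all users, so that $\operatorname{tr}K_j\le np_j$. For cell $\ell$, with $\bar\ell$ the other cell, put

$$
V_\ell=\sum_{j\in\ell}X_j,\quad U_\ell=\sum_{j\in\ell}a_jX_j+Z_{\bar\ell},\quad
S_\ell=\sum_{j\in\ell}K_j,\quad M_\ell=\sum_{j\in\ell}a_j^2K_j\preceq tS_\ell .
$$

Then $Y_\ell=\sqrt P\,V_\ell+U_{\bar\ell}$, and

$$
F(X)=G(K)+\sum_\ell\big[\mathsf D(U_\ell)-\mathsf D(Y_\ell)\big]. \tag{13}
$$

Here $G(K)=\Psi(S_1,M_2)+\Psi(S_2,M_1)$, with

$$
\Psi(S,M)=\tfrac12\log\det(I+PS+M)-\tfrac12\log\det(I+M).
$$

Differentiation shows that $\Psi$ is $\frac12$-Lipschitz in $M\succeq0$ for the trace norm.

Given $\Lambda$, let $\mathcal K_n$ be the compact set of feasible tuples with $S_1,S_2\preceq(\Lambda+1)I$. A tuple in $\mathcal K_n$ is *regular* if all power constraints are tight and $S_1,S_2\succeq I/2$. A schedule is *regular* if all power constraints are tight and all levels lie in $[1/2,\Lambda+1]$. For $m=2$, define

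$$
\omega(K)=\operatorname{tr}K_1K_2+\operatorname{tr}K_3K_4,\qquad\zeta=(a_1^2-a_2^2)^2 .
$$

**Lemma 3.** There are $\Lambda\ge3$ and $t_0>0$, depending only on $\rho$, such that the following hold for $t\le t_0$.

1. Let $K$ be feasible. Let $\Pi$ be the spectral projection of $S_1+S_2$ onto $[0,\Lambda]$, and put $b=\operatorname{tr}\Pi^\perp(S_1+S_2)$. Then some $\tilde K\in\mathcal K_n$ satisfies $\tilde K_j\succeq\Pi K_j\Pi$ for all $j$ and $G(\tilde K)\ge G(K)+tb$.
2. Every maximizer of $G$ on $\mathcal K_n$ is regular. For $m=2$ and $0\le\eta\le t$, so is every maximizer of $G+\eta\omega$.
3. For every regular $K$, there is a regular schedule whose rate $R$ satisfies $G(K)\le nR$. For $m=2$, it satisfies $G(K)+c\zeta\omega(K)\le nR$.

In particular $C_{\rm G}=C_{\rm TD}$, and regular schedules approach this value.

*Proof.* We take $t_0(\Lambda+1)\le1$ throughout.

*Part 1.* Let $r=\operatorname{rank}\Pi^\perp\le b/\Lambda$. If $r=0$, take $\tilde K=K$. Otherwise put $b_j=\operatorname{tr}\Pi^\perp K_j$ and

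$$
\tilde K_j=\Pi K_j\Pi+\frac{b_j}b\Pi^\perp+\frac{b_j}{2n}I .
$$

No trace increases, and $b\le2n$. So $\tilde K\in\mathcal K_n$.

Consider one term $\Psi(S,M)$ of $G(K)$, and let $\Psi(\tilde S,\tilde M)$ be its counterpart in $G(\tilde K)$. Put

$$
b'=\operatorname{tr}\Pi^\perp S,\qquad M'=\Pi M\Pi,\qquad S'=\Pi S\Pi+\frac{b'}b\Pi^\perp .
$$

We have

$$
\|\Pi M\Pi^\perp\|_1\le\|\Pi M^{1/2}\|\,\|M^{1/2}\Pi^\perp\|_1\le\sqrt{t\Lambda}\sqrt{rtb}\le tb .
$$

Hence $\|M-M'\|_1\le3tb$. Also $\|\tilde M-M'\|_1\le tb$.

Fischer's determinant inequality and the AM–GM inequality give

$$
\Psi(S,M')-\Psi(S',M')\le\frac r2\log\frac{1+Pb'/r}{1+Pb'/b}\le\frac r2\log\frac br\le\frac{b\log\Lambda}{2\Lambda}.
$$

Since $\tilde S=S'+\frac{b'}{2n}I$, concavity gives

$$
\Psi(\tilde S,M')-\Psi(S',M')\ge\frac{Pb'}{4n}\operatorname{tr}(I+P\tilde S+M')^{-1}\ge\frac{Pb'}{4(2+P)} .
$$

The last step uses that the mean eigenvalue of $I+P\tilde S+M'$ is at most $2+P$. The two values of $b'$ add up to $b$, so

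$$
G(\tilde K)-G(K)\ge b\Big[\frac\rho{4(2+\rho)}-\frac{\log\Lambda}\Lambda-4t\Big].
$$

This is at least $tb$ if $\Lambda$ is large and $t_0$ is small.

*Part 2.* Put $\gamma(s)=1/(2s+2/P)$. Let $v$ be a unit eigenvector of $S_\ell$ with eigenvalue $s$. Since $0\preceq M_{\bar\ell}\preceq CtI$, the derivative of $\Psi(S_\ell,M_{\bar\ell})$ as $S_\ell$ moves in the direction $vv^T$ lies between $(1-Ct)\gamma(s)$ and $\gamma(s)$.

Suppose that a user $j$ of cell $\ell$ has power to spare. Then we can choose $s<1$. Adding $uvv^T$ to $K_j$, with $u>0$ small, raises the objective at a rate of at least $(1-Ct)\gamma(1)-Ct>0$. So a maximizer uses full power, and $S_\ell$ has a unit eigenvector $w$ with eigenvalue $s'\ge1$.

Suppose next that $S_\ell$ also has an eigenvalue $s<1/2$, with unit eigenvector $v$. For all $j\in\ell$, replace $K_j$ by

$$
(I-uww^T)K_j(I-uww^T)+(2u-u^2)(w^TK_jw)\,vv^T .
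$$

This preserves traces and changes $S_\ell$ by $(2u-u^2)s'(vv^T-ww^T)$. For small $u>0$ the tuple stays in $\mathcal K_n$. The changes in $\eta\omega$, and in $M_\ell$ in trace norm, are at most $Ctu$. So the objective rises at a rate of at least

$$
2s'\big[(1-Ct)\gamma(1/2)-\gamma(1)\big]-Ct>0,
$$

a contradiction.

*Part 3.* Order the users so that $a_1^2\ge\dots\ge a_m^2$, and in the next display read $a_{m+1}=0$. Let $s_\ell(x)$ and $\mu_\ell(x)$ be the nonincreasing step functions on $[0,n]$ that list the eigenvalues of $S_\ell$ and $M_\ell$. For each cell, cut $[0,n]$ into consecutive intervals, so that $s_\ell$ has integral $np_j$ over the $j$th one. Assign that interval to user $j$, and put $\mu_\ell^*=a_j^2s_\ell$ on it.

Take cell 1; the other cell is the same. For any projection $\Pi'$ of rank $x$,

$$
\begin{aligned}
\operatorname{tr}\Pi'M_1&=\sum_{j\le m}(a_j^2-a_{j+1}^2)\operatorname{tr}\Pi'(K_1+\dots+K_j)\\
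&\le\sum_{j\le m}(a_j^2-a_{j+1}^2)\min\Big\{\int_0^xs_1,\ n(p_1+\dots+p_j)\Big\}=\int_0^x\mu_1^* .
\end{aligned}
$$

Thus $\int_0^x(\mu_1^*-\mu_1)\ge0$ for integer $x$, with equality at $x=n$. The inequality extends to all $x$, because $\int_0^x\mu_1^*$ is concave and $\int_0^x\mu_1$ is linear between integers.

For positive semidefinite matrices with decreasing eigenvalues $\alpha_i$ and $\beta_i$, the determinant of their sum is at most $\prod_i(\alpha_i+\beta_{n+1-i})$ [21]. Hence

$$
\Psi(S_2,M_1)\le\int_0^n\psi\big(s_2(n-x),\mu_1(x)\big)\,dx .
$$

For $s\ge1/2$ and $0\le\mu\le1$, the function $\chi=\psi-c\mu^2$ is convex in $\mu$ if $c$ is small. Also, $\partial_\mu\chi$ decreases in $s$. So $q(x)=\partial_\mu\chi(s_2(n-x),\mu_1(x))$ is nonincreasing, and integration by parts gives $\int_0^n q\,(\mu_1^*-\mu_1)\ge0$. The tangent line inequality for $\chi$ then yields

$$
\Psi(S_2,M_1)+c\Big(\int_0^n(\mu_1^*)^2-\operatorname{tr}M_1^2\Big)\le\int_0^n\psi\big(s_2(n-x),\mu_1^*(x)\big)\,dx . \tag{14}
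$$

The bracket is nonnegative, by the same argument with $\mu^2$ in place of $\chi$.

Now let cell 1 run through $[0,n]$ forwards and cell 2 backwards. This defines a regular schedule. The right side of (14) and its counterpart for the other cell add up to $nR$.

Finally let $m=2$. In an eigenbasis of $S_1$, the diagonal entries of $K_1$ lie between zero and the corresponding eigenvalues, and they sum to $np_1$. So $\operatorname{tr}K_1S_1$ is at most the integral of $s_1^2$ over the first interval. Hence

$$
\int_0^n(\mu_1^*)^2\ge a_1^4\operatorname{tr}K_1S_1+a_2^4\operatorname{tr}K_2S_1=\operatorname{tr}M_1^2+\zeta\operatorname{tr}K_1K_2 .
$$

Inserting this into (14) completes the proof. ∎

### C. Sum capacity upper bound

We return to two users per cell.

**Definition 4.** The powers are *$\rho$-balanced* if $P\ge\rho$ and $P_1,P_2\ge\rho P$.

Any fixed positive powers are $\rho$-balanced for some $\rho$, and no upper limit is placed on $P$. Put

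$$
t=\max(a_1^2,a_2^2),\qquad\varepsilon=t^2(a_1-a_2)^2 .
$$

For balanced powers, $\rho t\le\mathsf{INR}\le t$. Since $\frac34t\le a_1^2+a_1a_2+a_2^2\le3t$, we also have $\varepsilon\asymp(a_1^3-a_2^3)^2$.

**Theorem 2.** For $\rho$-balanced powers and $0<\mathsf{INR}\le c$,

$$
C_\Sigma\le C_{\rm TD}+C\,(\varepsilon-c\zeta)^+ .
$$

The two terms have a simple meaning. Users of one cell can cancel each other's non-Gaussianness only where their signals overlap. Overlap earns at most order $\varepsilon$, while it forfeits a time division gain of order $\zeta$.

*Proof.* Fix inputs $X$, and take $\Pi$, $b$ and $\tilde K$ from Lemma 3. Put $u_\ell=\mathsf D(\Pi U_\ell)$ and $y_\ell=\mathsf D(\Pi Y_\ell)\le\mathsf D(Y_\ell)$, computed on the range of $\Pi$. By the chain rule,

$$
\mathsf D(U_\ell)-u_\ell\le\mathsf h(\Pi^\perp U_\ell^G)-\mathsf h(\Pi^\perp Z)\le\tfrac12\operatorname{tr}\Pi^\perp M_\ell .
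$$

These two errors add up to at most $tb/2$. By (13) and Lemma 3,

$$
F(X)\le G(\tilde K)+\sum_\ell(u_\ell-y_\ell). \tag{15}
$$

Let $\alpha=(1+2/\rho)^{-1/2}$. Let $d_\ell$ and $g_\ell$ be the quantities of Lemma 2 for the two vectors $\alpha\Pi X_j$, $j\in\ell$. Applying (6) with the gains $a_j/\alpha$ gives

$$
u_\ell\le Ctd_\ell+C\varepsilon g_\ell . \tag{16}
$$

To bound $d_\ell$, work on the range of $\Pi$ and omit $\Pi$ from the notation. There $\operatorname{Cov}U_{\bar\ell}\preceq2I$, and $Y_\ell/\sqrt P=V_\ell+U_{\bar\ell}/\sqrt P$ has covariance at most $CI$. Apply (2) to both vectors and use the triangle inequality. With independent summands, this gives

$$
W_2^2\big(V_\ell+U_{\bar\ell}^G/\sqrt P,\ V_\ell^G+U_{\bar\ell}^G/\sqrt P\big)\le C(y_\ell+u_{\bar\ell}).
$$

Add to both arguments an independent Gaussian vector with covariance $\alpha^{-2}I-\operatorname{Cov}(U_{\bar\ell})/P\succeq I$. By (3) and data processing,

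$$
d_\ell=\mathsf D(V_\ell+Z/\alpha)\le C(y_\ell+u_{\bar\ell}). \tag{17}
$$

Write $\sum(u_\ell-y_\ell)=2\sum u_\ell-\sum(y_\ell+u_{\bar\ell})$. For small $t$, (15)–(17) yield

$$
F(X)\le G(\tilde K)+\sum_\ell(C\varepsilon g_\ell-cd_\ell). \tag{18}
$$

By (5) and $\tilde K_j\succeq\Pi K_j\Pi$, we have $\sum g_\ell\le\sum d_\ell+\frac12\omega(\tilde K)$. Since $\varepsilon\le4t^3$ is small,

$$
F(X)\le\max_{K\in\mathcal K_n}\big[G(K)+C\varepsilon\,\omega(K)\big].
$$

By Lemma 3, the maximum is attained at a regular $K$ and is at most $nC_{\rm TD}+(C\varepsilon-c\zeta)\omega(K)$. Since $0\le\omega(K)\le Cn$, the theorem follows from (1). ∎

### D. Sum capacity with weak interference

The two bounds combine as follows.

**Theorem 3.** For every $\rho$ there are $c_0>0$ and $0<c_1<c_2$ such that the following hold for $\rho$-balanced powers and $0<\mathsf{INR}\le c_0$.

1. No sign-symmetric scheme has a sum rate above $C_{\rm TD}$.
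2. If $\sqrt P\,|h_1+h_2|\le c_1\mathsf{INR}$, then $C_\Sigma-C_{\rm TD}\asymp\mathsf{INR}^3$.
3. If $\sqrt P\,|h_1+h_2|\ge c_2\mathsf{INR}$, then $C_\Sigma=C_{\rm TD}$.
4. In all cases,
$$
C_\Sigma-\underline C_\Sigma\asymp P^2(h_1^2-h_2^2)^2+P^3(h_1^3-h_2^3)^2 .
$$

*Proof.* We first show that

$$
C_{\rm TD}-\underline C_\Sigma\asymp\zeta . \tag{19}
$$

The lower bound is part 3 of Lemma 3 with $K_j=p_jI$.

For the upper bound, take a regular schedule. In each slot, write the interference level caused by cell $\ell$ as $\mathsf{INR}\,s_\ell+\nu_\ell$. The time averages of $s_\ell$ and $\nu_\ell$ are $1$ and $0$, and $|\nu_\ell|\le C\sqrt\zeta$. The rate of the slot is

$$
\Theta(s,\nu)=\psi(s_1,\mathsf{INR}\,s_2+\nu_2)+\psi(s_2,\mathsf{INR}\,s_1+\nu_1).
$$

Let $s^0=(1,1)$. On the segment from $(s^0,0)$ to $(s,\nu)$, the Hessian of $\Theta$ is bounded by $C$. Its $s$-block is at most $-cI$, because $\psi_{ss}\le-c$ and the other contributions are $O(t)$. Also $\Theta(s^0,0)=\underline C_\Sigma$. The linear Taylor term averages to zero, and the remainder is at most

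$$
-c|s-s^0|^2+C|s-s^0||\nu|+C|\nu|^2\le C\zeta .
$$

This proves (19).

Theorem 1 gives $C_\Sigma\ge\underline C_\Sigma+c\varepsilon$. Together with (19), Theorem 2 and $C_\Sigma\ge C_{\rm TD}$, this proves part 4. It also gives

$$
c\varepsilon-C\zeta\le C_\Sigma-C_{\rm TD}\le C(\varepsilon-c\zeta)^+,\qquad\zeta=\varepsilon\,\frac{(a_1+a_2)^2}{t^2}.
$$

In part 3, $\zeta\ge c_2^2\rho^2\varepsilon$, so the upper bound vanishes if $c_2$ is large. In part 2, $\zeta\le c_1^2\varepsilon$, so both bounds have order $\varepsilon$ if $c_1$ is small. In that case $|a_1-a_2|\ge2\sqrt t-|a_1+a_2|\ge\sqrt t$, and hence $\varepsilon\asymp\mathsf{INR}^3$.

Finally, $|a_1|+|a_2|\ge\sqrt{\mathsf{INR}}\ge c_2\mathsf{INR}$ if $c_0$ is small. So part 3 applies to the gains $(|h_1|,|h_2|)$, and (12) gives part 1. ∎

For fixed powers, every neighborhood of $(h_1,h_2)=(0,0)$ thus contains an open set on which all sign-symmetric schemes are suboptimal. Part 4 gives the true order of the gap between sum capacity and plain TIN, which was bounded numerically in [1].

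### E. Sum rate with inputs of bounded memory

**Definition 5.** An input is *$k$-letter* if each $X_j$ consists of independent consecutive blocks of length $k$. The blocks may have arbitrary and different laws, so time sharing and power control are included. Let $C_{(k)}$ be the supremum in (1) over such inputs.

**Theorem 4.** For all $\rho$, $k$ and $\eta>0$ there is $c_3>0$ such that, for $\rho$-balanced powers and $0<\mathsf{INR}\le c_3$,

$$
C_{(k)}\le C_{\rm TD}+\eta\,\mathsf{INR}^3 .
$$

By part 2 of Theorem 3, no fixed $k$ therefore gives the sum capacity of all weak IMACs. The growing dimension in Lemma 1 is necessary.

*Proof.* We use the stability of Cramér's theorem in a fixed dimension; see [22] for quantitative scalar versions. Consider pairs in $\mathbb R^k$ as in Lemma 2. We claim that $d\to0$ along a sequence of such pairs forces $g\to0$.

Pass to a subsequence on which the laws of $X_1,X_2$ converge weakly and their covariances converge to $K_1^\infty,K_2^\infty$. By Pinsker's inequality, the law of $X_1+X_2+Z$ tends to $\mathcal N(0,I+K_1^\infty+K_2^\infty)$. By Cramér's theorem, both weak limits are Gaussian. By Fatou's lemma, their covariances are at most $K_1^\infty$ and $K_2^\infty$. They add up to $K_1^\infty+K_2^\infty$, so equality holds. Thus $W_2(X_j,X_j^G)\to0$, and (3) proves the claim.

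Since $g\le k\log(1+\Lambda)$, it follows that for every $\eta'>0$ there is $C'=C'(\Lambda,k,\eta')$ with

$$
g\le\eta'+C'd .
$$

For a $k$-letter input, the projection $\Pi$ in (18) is block diagonal. So $g_\ell$ and $d_\ell$ are sums over blocks, and $g_\ell\le n\eta'+C'd_\ell$. Once $C\varepsilon C'\le c$, inequality (18) gives

$$
F(X)\le G(\tilde K)+C\varepsilon\eta'n\le n\big(C_{\rm TD}+C\eta'\,\mathsf{INR}^3\big).
$$

It remains to take $\eta'=\eta/C$. ∎

### F. Sum rate in large cells

Among many users, pairs with nearly opposite gains are easy to find.

**Theorem 5.** Let each cell have an even number $m$ of users, each of power $P/m$, where $P\ge\rho$ is fixed. Fix $0<t\le c$, and draw $h_1,h_2,\dots$ independently and uniformly from $[-\sqrt{t/P},\sqrt{t/P}\,]$. Then, almost surely,

$$
\liminf_{m\to\infty}\,(C_\Sigma-C_{\rm G})\ge ct^3 .
$$

*Proof.* Pair the user with the $i$th smallest gain with the user with the $i$th largest. Write $j'$ for the partner of $j$. By the Glivenko–Cantelli theorem, $\max_j|a_j+a_{j'}|\to0$ almost surely.

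By Lemma 3, some regular schedule has rate at least $C_{\rm G}-1/m$. In each slot, let each of the active users $j$ and $k$ share its power equally with its partner. Partners have equal budgets, so the power constraints still hold. The Gaussian rate of the slot changes by $o(1)$, uniformly over the slots.

In the original scale, each of the four active users has power at least $P/4$. Put $\theta=P^{3/2}/100$, and apply Lemma 1 with

$$
(\kappa_j,\kappa_{j'})=(\theta+x_1,-\theta)\ \text{ in cell 1},\qquad(\kappa_k,\kappa_{k'})=(\theta+x_2,-\theta)\ \text{ in cell 2}.
$$

Choose $x_1,x_2$ so that $\kappa=0$ at both receivers:

$$
x_1+h_k^3(\theta+x_2)-h_{k'}^3\theta=0,\qquad x_2+h_j^3(\theta+x_1)-h_{j'}^3\theta=0 .
$$

For small $t$, all gains satisfy $|h_i|^3\le1/4$. The system then has a unique solution, with $|x_1|,|x_2|\le\theta$. So the hypothesis of Lemma 1 holds.

The interference plus noise at receiver 1 has $v\le2$ and

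$$
|\kappa|=|h_k^3(2\theta+x_2)|+o(1)\ge|a_k|^3/100-o(1).
$$

By (4), receiver 1 gains at least $ca_k^6-o(1)$ in this slot, and receiver 2 loses nothing.

In a regular schedule, each user is active for a fraction at least $1/(m(\Lambda+1))$ of the time. The total gain is therefore at least $\frac cm\sum_ka_k^6-o(1)$. By the strong law of large numbers, this tends to $ct^6{}^{/2}/7=ct^3/7$. ∎

## IV. Conclusion

Unlike the two-user IC, the real symmetric IMAC has no full neighborhood of zero cross gains on which Gaussian codebooks achieve the sum capacity. Independent users can each be non-Gaussian while their sum is asymptotically Gaussian, and random matrix codebooks use this freedom to reduce the harm done to the other cell. For weak interference and balanced powers, the resulting gain has the optimal order $\mathsf{INR}^3$ when the cross gains are nearly opposite. Away from that wedge, time division with TIN is exactly optimal. The exact coefficient of $\mathsf{INR}^3$, and the behavior between the two constants of Theorem 3, remain open.
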